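# Targeted Observability: Planning and Learning without Recovering the Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a POMDP takes quasipolynomial time when the observations separate all distributions over the hidden state. That assumption needs as many observations as states, and Golowich, Moitra and Rohatgi asked for multi-step and overcomplete replacements. We give one that does not refer to hidden states: under any policy, the next $m$ observations should show a $\gamma$ fraction of whatever difference the entire future would show. This covers all well-conditioned predictive state representations with one-step tests, for which we know of no earlier subexponential planner. We prove that such processes forget exponentially fast, using a potential adapted from diameter-based active learning. For a model of size $n$, this yields a deterministic planner with running time $n^{O(m\log n/\gamma^2)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a universal constant for every $m$ and every $\gamma\le1/3$. Finally, we give an oracle-free learner with the same exponent that uses polynomially many episodes for fixed $m$.

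## 1 Introduction

An agent with imperfect sensors may need its whole history in order to act well. For this reason, planning in a partially observable Markov decision process (POMDP) is intractable in general (Papadimitriou and Tsitsiklis, 1987). Informative sensors help, because recent observations can then stand in for old ones. Golowich et al. (2022a) made this precise for *observable* POMDPs, in which distant distributions over the state produce distant distributions over the next observation.

Observability asks the sensors to resolve every feature of the state, including features that hardly affect the future. It also forces the model to have at least as many observations as states. Golowich et al. therefore asked for natural multi-step and overcomplete conditions that permit efficient planning. The statistical theory has since moved to predictive state representations (PSRs), which have no hidden states. Well-conditioned PSRs can be learned from polynomially many episodes, but the known learners call planning or likelihood oracles.

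We study *targeted observability*, which asks the sensors to detect a difference only in proportion to its effect on the future. For an illustration, suppose that the state is one of $k$ items and each observation is a random sign vector. With probability $\sigma$ per step, the item forces its own sign to be positive and then disappears. Beliefs with disjoint supports can have futures within $O(1/\sqrt k)$ of each other, so no window makes this state observable at a constant level. Yet one step always shows a $\sqrt{\sigma/3}$ fraction of all that will ever be shown (Appendix A).

Our approach comes from the targeted active learning method of Tosh, Tec and Tansey (2022). They measure the spread of a posterior in a risk-aligned distance, which ignores irrelevant parameters. They then analyze this spread multiplied by the squared marginal likelihood, and control the likelihood separately. We apply this idea to a filter, with the distance between predicted futures as the risk.

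We obtain exponential forgetting at rate $\gamma^2/m$, a quasipolynomial planner, and a matching lower bound. We also remove the oracles from learning, while keeping the number of episodes polynomial for fixed $m$.

### 1.1 Related work

**Planning and forgetting.** Observability is due to Even-Dar et al. (2007). For $\gamma$-observable POMDPs, Golowich et al. (2022a) plan with exponent $\min\{\gamma^{-4}\log n,\ \gamma^{-2}\log^2n\}$ and prove a lower bound with exponent $\gamma^{-1}\log n$. Their learner uses quasipolynomially many episodes (Golowich et al., 2022b). Uehara et al. (2022) extend the forgetting bound to low-rank transitions. Kara and Yüksel (2022) rely on mixing, and Dobson et al. (2026) give a quasipolynomial planner under a decodability condition. All of these results concern models with hidden states. Without assumptions, short windows give only polynomially small prediction error (Sharan et al., 2018).

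**Predictive state representations.** PSRs go back to Jaeger (2000) and Littman et al. (2001). Zhan et al. (2023), Chen et al. (2023), Liu et al. (2023) and Huang et al. (2024) prove polynomial sample bounds using oracles. Their conditions also allow information that only special actions reveal. Proposition 11 shows that planning is NP-hard at that level of generality.

**Techniques.** Average diameter was introduced by Tosh and Dasgupta (2017). A related unnormalized two-point quantity appears in filtering (Atar and Zeitouni, 1997). Our learner uses optimistic point-based search (Smith and Simmons, 2004), belief covers (Hsu et al., 2007), instrumental variables (Hefny et al., 2015) and determinant doubling (Abbasi-Yadkori et al., 2011). Liu and Moitra (2025) and Golowich et al. (2025) solve convex programs at prediction time to stop errors from compounding. They can query chosen histories, whereas we only run episodes. Our lower bound uses the hidden-clause reduction found in Golowich et al. (2022a), with a different observation channel.

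## 2 Setting

An episode has $H$ steps. At step $h$ the agent picks one of $A$ actions, sees one of $O\ge2$ observations, and earns a known reward $R_h(a,o)\in[0,1]$. A *word* is a sequence of action–observation pairs. Let $P(\tau)$ be the probability of the observations in $\tau$ when its actions are played, with $P(\tau)=0$ for $|\tau|>H$. Policies are deterministic unless we call them mixtures. We write $\pi[\ell]$ for the set of words of length $\ell$ whose actions follow $\pi$.

For a function $x$ on words, let $x_\omega=x(\omega\,\cdot)$, and call $x(\varnothing)$ its *mass*. Define
$$X_h=\operatorname{span}\{P_\tau:|\tau|=h\}.$$
The process has rank at most $r$ if every $X_h$ has dimension at most $r$. A *representation of dimension $r$* consists of vectors in $\mathbb R^r$ and $r\times r$ matrices with $P(y_1\cdots y_h)=e_h^\top B_h(y_h)\cdots B_1(y_1)x_0$. PSRs are given in this form, and a POMDP with $S$ states has such a representation with $r=S$.

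A *belief* is a nonnegative element of $X_h$ with mass one. Its update is $b|\omega=b_\omega/b(\omega)$. We write $b^\tau=P|\tau$, and let $b^\tau$ be an arbitrary belief when $P(\tau)=0$. Our risk-aligned distance is
$$d(b,b')=\tfrac12\|b-b'\|,\qquad\text{where}\quad\|x\|=\max_\pi\sum_{\omega\in\pi[H-h]}|x(\omega)|.$$
This is the largest total variation distance that a policy can create between the two futures. For $x\in X_h$, any $\pi$ and any $\ell\le H-h$, the definitions give
$$\sum_{\omega\in\pi[\ell]}x(\omega)=x(\varnothing),\qquad\sum_{\omega\in\pi[\ell]}\|x_\omega\|\le\|x\|,\qquad|x(\varnothing)|\le\|x\|.\tag{1}$$
The last is an equality when $x\ge0$.

Let $R(\omega)$ be the total reward along $\omega$. Put $V^\pi(x)=\sum_{\omega\in\pi[H-h]}x(\omega)R(\omega)$ and $V^\star(x)=\max_\pi V^\pi(x)$. Then
$$|V^\pi(x)|\le H\|x\|,\qquad|V^\pi(b)-V^\pi(b')|\le H\,d(b,b').\tag{2}$$
Given $\epsilon\in(0,1/2]$, we seek an *$\epsilon$-optimal* policy, meaning that $V^\pi(P)\ge V^\star(P)-\epsilon$.

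**Assumption 1 (targeted observability).** There are $\gamma\in(0,1]$ and $m\ge1$ such that, for every $h\le H-m$, every $x\in X_h$ of mass zero and every $\pi$,
$$\sum_{\omega\in\pi[m]}|x(\omega)|\ \ge\ \gamma\sum_{\omega\in\pi[H-h]}|x(\omega)|.$$

Each such $x$ is a multiple of a difference of two beliefs. The assumption therefore compares total variation over the next $m$ steps with total variation over the rest of the episode.

**Proposition 1.** *Assumption 1 holds for:*

1. *$\gamma$-observable POMDPs, with $m=1$;*
2. *POMDPs in which, under every policy, the map from the state distribution to the law of the next $m$ observations preserves at least a $\gamma$ fraction of every $\ell_1$ distance;*
3. *POMDPs in which the last $m$ steps determine the state (Efroni et al., 2022), with $\gamma=1$;*
4. *$\gamma$-well-conditioned PSRs (Liu et al., 2023) whose core tests are single observations, with $m=1$.*

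## 3 Planning and learning algorithms

**Planning.** Any finite set $\mathcal Z\subset X_h$ of beliefs contains at most $r$ elements that generate all of $\mathcal Z$ with coefficients in $[-2,2]$. Such a *spanner* can be found in polynomial time (Awerbuch and Kleinberg, 2008). A *reference* for $\mathcal Z$ is a mixture $\nu$ of the spanner elements in which every weight is at least $1/(2r)$. Since beliefs are nonnegative,
$$z\le4r\,\nu\quad\text{pointwise, for all }z\in\mathcal Z.\tag{3}$$
The planner divides time into blocks of length
$$L=L(\delta)=m\left\lceil128\gamma^{-2}\ln(4\sqrt r/\delta)\right\rceil,$$
with a possibly shorter last block. At the end of each block, it acts as if that block had started from a reference.

> **Algorithm 1 (planning).**
> 1. Set $\mathcal Z_0=\{P\}$. For each block $j$ except the last, find a reference $\nu_j$ for $\mathcal Z_j$ and set $\mathcal Z_{j+1}=\{\nu_j|\omega:\ |\omega|=L,\ \nu_j(\omega)>0\}$.
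> 2. In the last block, compute $\hat V_j(z)=V^\star(z)$ and an optimal policy $\hat\pi_z$ for each $z\in\mathcal Z_j$.
> 3. Going backwards, compute for each $z\in\mathcal Z_j$
> $$\hat V_j(z)=\max_\pi\sum_{\omega\in\pi[L]}z(\omega)\big[R(\omega)+\hat V_{j+1}(\nu_j|\omega)\big].$$
> Let $\hat\pi_z$ play the maximizer and then continue with $\hat\pi_{\nu_j|\omega}$, or arbitrarily if $\nu_j(\omega)=0$.
> 4. Return $\hat\pi_P$ and $\hat V_0(P)$.

**A learned filter.** Now suppose that $P$ is unknown. Let $D\le2(AO)^{m+1}$ be the number of words of length at most $m+1$, and let $\phi(x)\in\mathbb R^D$ list the values of $x$ on these words. For vectors, $|\cdot|$ is the Euclidean norm.

The learner fixes a small $\eta\in(0,1)$. It keeps positive definite $D\times D$ matrices $\Lambda_0,\dots,\Lambda_{H-1}$, along with factors satisfying $C_j^\top C_j=\Lambda_j^{-1}$. These define a simulator $\hat P$ recursively, starting from $\hat P(\varnothing)=1$.

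Let $\tau=y_1\cdots y_h$ have prefixes $\tau_j$, where $h<H$. A *chain* for $\tau$ is a sequence $\xi_0,\dots,\xi_h\in\mathbb R^D$ with
$$\xi_0(\varnothing)=1,\qquad\hat P(\tau_{j-1})\,\xi_{j-1}(y_j\omega)=\hat P(\tau_j)\,\xi_j(\omega)\quad(1\le j\le h,\ |\omega|\le m).\tag{4}$$
Take the chain that minimizes $\sum_j|C_j\xi_j|^2$, and call the minimum $J(\tau)^2$. Define
$$\xi^\tau=\xi_h,\qquad g_j(\tau)=\frac{C_j\xi_j}{J(\tau)},\qquad\hat P(\tau ao)=\hat P(\tau)\,\frac{\max\{\xi^\tau(ao),\eta\}}{\sum_{o'}\max\{\xi^\tau(ao'),\eta\}}.$$
We call $\tau$ *trusted* if $J(\tau_j)\le\eta^{-1/2}$ for all $j\le h$.

**Optimistic values.** Put $\lambda=3H/\gamma$ and $\|\zeta\|_m=\max_{\ell\le m}\max_\pi\sum_{\omega\in\pi[\ell]}|\zeta(\omega)|$. For each $h<H$, the learner keeps a table of pairs $(\xi,v)$ with $v\ge0$. With $\bar V_H=0$, the tables define
$$\bar V_h(\zeta)=\min_{(\xi,v)}\ \min_{t\ge0}\big(tv+\lambda\|\zeta-t\xi\|_m\big),\qquad Q_h(\xi,a)=\sum_o\big[R_{h+1}(a,o)\,\xi(ao)+\bar V_{h+1}(\xi_{ao})\big].$$

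**Data.** Given a mixture $\bar\pi$ and $j\le h<H$, draw a policy from $\bar\pi$ and run it for $j$ steps in the environment. Extend the resulting history to length $h$ in the simulator, using the same policy. Let
$$U_{jh}=\mathbb E\big[\phi(b^{\tau_j})\,g_j(\tau)^\top\big].$$
To estimate this matrix, continue the real episode from step $j$ with uniformly random actions. Let $\hat\phi(\omega)=A^{|\omega|}$ if the real continuation begins with $\omega$, and let $\hat\phi(\omega)=0$ otherwise. The real and simulated continuations are independent given $\tau_j$. Hence $\hat\phi\,g_j(\tau)^\top$ is unbiased for $U_{jh}$, and its Frobenius norm is at most $D$.

Let $I=O(HD\log(HD/\eta))$ be the least positive integer with $2^I>(1+IHD^2/\eta^2)^{HD}$, and put $\beta=\sqrt{\eta(IH+1)}$.

> **Algorithm 2 (learning).** Set every $\Lambda_j=\eta^2\,\mathrm{Id}$, and repeat the following round.
> 1. Reset each table to $\{(0,0)\}$.
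> 2. For $t=1,\dots,T$:
>    - Let $\pi_t(\tau)=\arg\max_aQ_{|\tau|}(\xi^\tau,a)$ for the current tables, and simulate $\pi_t$ in $\hat P$.
>    - For each trusted prefix $\tau$ of length $h<H$, compute $v=\max\{0,\ \max_aQ_h(\xi^\tau,a)+3\lambda\sqrt D\beta\}$.
>    - Add all the pairs $(\xi^\tau,v)$ to their tables.
> 3. Let $\bar\pi$ be the uniform mixture of the $\pi_t$. Estimate each $U_{jh}$ by an average $\hat U_{jh}$ over $\lceil20IH^2D^2/\eta^2\rceil$ episodes.
> 4. If $\|C_j\hat U_{jh}\|_F\le1$ for all $j\le h$, return $\bar\pi$. Otherwise add $\sum_{h\ge j}\hat U_{jh}\hat U_{jh}^\top$ to each $\Lambda_j$.

Only step 3 uses the environment.

## 4 Theory

Assumption 1 is in force for the rest of the paper, except in Proposition 11. Proofs appear in the appendices.

### 4.1 The potential

Place a uniform prior on two initial beliefs $b$ and $b'$, and observe $\omega$. The squared marginal likelihood times the average diameter of the posterior equals
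$$\tfrac12\,b(\omega)\,b'(\omega)\,d(b|\omega,b'|\omega).$$
This is the potential of Tosh et al. (2022) without its entropy factor. We use a version of its square root that can be shown to decrease in every block of $m$ steps.

For $z\in X_h$, define the nonnegative numbers $z^\pm=\frac12(\|z\|\pm z(\varnothing))$. They replace the positive and negative parts of a measure on hidden states. For $u,w\in X_h$ with $w\ge0$, let
$$\Phi(u,w)=\sqrt{w(\varnothing)}\ \min_{s\in\mathbb R}\Big(\sqrt{(u-sw)^+}+\sqrt{(u-sw)^-}\Big).$$

**Lemma 2.** *(a) If $u$ and $w$ are positive multiples of beliefs $b$ and $b'$, then*
$$u(\varnothing)\,w(\varnothing)\,d(b,b')\le\Phi(u,w)^2\le4\,u(\varnothing)\,w(\varnothing)\,d(b,b').$$
*(b) If $h\le H-m$, then for every $\pi$,*
$$\sum_{\omega\in\pi[m]}\Phi(u_\omega,w_\omega)\le\Big(1-\frac{\gamma^2}{128}\Big)\Phi(u,w).$$

### 4.2 Upper bounds

Once the normalizer is controlled, Lemma 2 gives a forgetting rate that does not depend on the dimension.

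**Theorem 3 (forgetting).** *Let $b,b'\in X_h$ be beliefs with $b\le\kappa b'$, and let $h+km\le H$. For every $\pi$,*
$$\sum_{\omega\in\pi[km]}b(\omega)\,d(b|\omega,b'|\omega)\le2\sqrt\kappa\,\Big(1-\frac{\gamma^2}{128}\Big)^k.$$

**Corollary 4.** *For each $h$ there is a set $\mathcal N_h$ of at most $(AO)^{L(\delta)}$ beliefs such that, for every $\pi$,*
$$\sum_{\tau\in\pi[h]}P(\tau)\,d(b^\tau,\mathcal N_h)\le\delta.$$

**Theorem 5 (planning).** *Given a rational representation of dimension $r$, Algorithm 1 with $\delta=\epsilon/(2H^2)$ returns an $\epsilon$-optimal policy and estimates $V^\star(P)$ within $\epsilon$. It is deterministic. Up to a polynomial in the input length, its running time is*
$$(AO)^{O(m\gamma^{-2}\log(rH/\epsilon))}.$$

**Theorem 6 (learning).** *Given $m$, $\gamma$, $\epsilon$ and a rank bound $r$, one can choose $\eta$ and $T$ so that Algorithm 2 returns an $\epsilon$-optimal mixture with probability at least $0.9$. It uses $\operatorname{poly}((AO)^m,H,1/\gamma,1/\epsilon)$ episodes and*
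$$(AO)^{O(m\gamma^{-2}\log(rH/(\gamma\epsilon)))}$$
*real arithmetic operations.*

Assumption 1 forces the rank to be at most $D$, so the learner can always take $r=D$. Repeating the algorithm and comparing its outputs on fresh episodes raises the success probability in the usual way.

Theorem 6 rests on three facts:

1. The filter is accurate on trusted histories.
2. The search finds a good policy unless it often leaves the trusted histories.
3. Leaving them often doubles a determinant.

To state these, call an estimate *accurate* if $\|\hat U_{jh}-U_{jh}\|_F\le\eta$. Let $q$ be the probability, under $\bar\pi$ and $\hat P$, that the history of length $H-1$ is untrusted. The letter $K$ denotes a fixed polynomial in $D$, $H$ and $1/\gamma$, which may change between occurrences.

**Lemma 7.** *Suppose that the estimates from all earlier rounds are accurate. Then for each trusted $\tau$ of length $h$, the vector $\xi^\tau$ is within $\beta$ of $\phi(X_h)$. Moreover, for every $\pi$ and $h<H$,*
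$$\sum_{\text{trusted }\tau\in\pi[h]}\Big(|\hat P(\tau)-P(\tau)|+\hat P(\tau)\,|\xi^\tau-\phi(b^\tau)|\Big)\le K\beta.$$

**Lemma 8.** *Under the same hypothesis, for each $\delta\in(0,1)$ there is a random variable $Y\ge0$ such that*
$$V^\star(P)-V^{\bar\pi}(P)\le Y+4\lambda H\delta+6\lambda Hq+K\beta.$$
*Given the earlier rounds, $\mathbb EY\le\lambda H(AO)^{L(\delta)}/T$.*

**Lemma 9.** *Algorithm 2 stops within $I$ rounds. If the estimates of the last round are accurate, then $q\le2H^2\sqrt{D\eta}$ in that round.*

### 4.3 Lower bounds

The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{c_0N})$ (Impagliazzo and Paturi, 2001). For a POMDP, put $n=SAOH/\epsilon$. The running time in Theorem 5 is then $n^{O(m\log n/\gamma^2)}$.

**Theorem 10.** *Assume ETH. There is a constant $c>0$ with the following property. For every fixed $m\ge1$ and rational $\gamma\in(0,1/3]$, no algorithm estimates $V^\star(P)$ within $\epsilon$ for all POMDPs satisfying Assumption 1 in time $n^{c\,m\log_2n/\gamma^2}$. Under randomized ETH, the same holds for computing or learning an $\epsilon$-optimal policy and running it once.*

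Assumption 1 quantifies over all policies, and this cannot be weakened to the existence of one informative action.

**Proposition 11.** *Estimating $V^\star(P)$ to inverse-polynomial accuracy is NP-hard even for POMDPs that have an action $a$ with $\sum_o|x(ao)|=\|x\|$ for all $h<H$ and $x\in X_h$.*

## 5 Discussion

Measuring uncertainty by its effect on the future gives a tractable class that includes overcomplete POMDPs, multi-step sensors and PSRs. Under ETH, the complexity of planning in this class is $n^{\Theta(m\log n/\gamma^2)}$.

**Limitations.** Our hard instances are overcomplete, so we claim no optimality for the subclass of observable POMDPs. The learner's sample bound is a large polynomial and grows exponentially with $m$. Its running time is counted in exact real operations, including square roots, whereas the planner's is counted in bits. Mixing transitions alone need not imply Assumption 1.

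**Societal impact.** This work is theoretical. The learner tries random actions and the guarantees concern only expected reward, so safety-critical uses would need further constraints.

## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Alon, Babai and Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- Atar and Zeitouni (1997). Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Chen, Bai and Mei (2023). Partially observable RL with B-stability. *ICLR*.
- Dobson, Jog and Shiu (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- Efroni, Jin, Krishnamurthy and Miryoosefi (2022). Provable reinforcement learning with a short-term memory. *ICML*.
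- Even-Dar, Kakade and Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- Golowich, Liu and Shetty (2025). Provably learning from modern language models via low logit rank. Preprint.
- Golowich, Moitra and Rohatgi (2022a). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- Golowich, Moitra and Rohatgi (2022b). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
- Hefny, Downey and Gordon (2015). Supervised learning for dynamical system learning. *NeurIPS*.
- Hsu, Lee and Rong (2007). What makes some POMDP problems easy to approximate? *NeurIPS*.
- Huang, Liang and Yang (2024). Provably efficient UCB-type algorithms for learning predictive state representations. *ICLR*.
- Impagliazzo and Paturi (2001). On the complexity of k-SAT. *JCSS*.
- Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
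- Kara and Yüksel (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*.
- Littman, Sutton and Singh (2001). Predictive representations of state. *NeurIPS*.
- Liu and Moitra (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Netrapalli, Szepesvári and Jin (2023). Optimistic MLE. *STOC*.
- Papadimitriou and Tsitsiklis (1987). The complexity of Markov decision processes. *Math. Oper. Res.*
- Sharan, Kakade, Liang and Valiant (2018). Prediction with a short memory. *STOC*.
- Smith and Simmons (2004). Heuristic search value iteration for POMDPs. *UAI*.
- Tosh and Dasgupta (2017). Diameter-based active learning. *ICML*.
- Tosh, Tec and Tansey (2022). Targeted active learning for probabilistic models. arXiv:2210.12122.
- Uehara, Sekhari, Lee, Kallus and Sun (2022). Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*.
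- Zhan, Uehara, Sun and Lee (2023). PAC reinforcement learning for predictive state representations. *ICLR*.

## A Motivating example: one-bit hints

Let $\mathcal G$ be a multiset of $\operatorname{poly}(k)$ vectors in $\{\pm1\}^k$ whose uniform distribution has unbiased, 4-wise independent coordinates (Alon et al., 1986). Its members are treated as distinct observations. The state lies in $\{0,1,\dots,k\}$, and state $0$ is absorbing.

Steps divisible by $m$ are *hint steps*. All other steps show a blank. A hint step works as follows.

- State $0$ emits a uniform $\chi\in\mathcal G$.
- With probability $1-\sigma$, state $i\ge1$ stays put and emits a uniform $\chi$.
- With probability $\sigma$, state $i\ge1$ moves to $0$ and emits a uniform $\chi$ conditioned on $\chi_i=1$.

At the end of every step, the action sends a prescribed set of states to $0$. Appending the latest observation to the state makes this a standard POMDP with $(k+1)O$ states.

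**Claim.** *This process satisfies Assumption 1 with $\gamma=\sqrt{\sigma/3}$.*

*Proof.* Describe a signed measure on states by its total mass $c$ and its vector $v$ of masses on $1,\dots,k$. After multiplication by $|\mathcal G|$, the hint $\chi$ acts by
$$(c,v)\mapsto\big(c+\sigma\langle v,\chi\rangle,\ (1-\sigma)v\big).\tag{5}$$
An action zeroes some coordinates of $v$ and leaves $c$ unchanged.

Start from $c=0$ and run $\pi$ against independent uniform hints $\chi^1,\chi^2,\dots$. Let $v^t$ be the vector just before hint $t$. Then $v^1$ is deterministic, $v^t$ depends only on earlier hints, and $|v^t|\le(1-\sigma)^{t-1}|v^1|$. Martingale increments are orthogonal, so
$$\sum_{\omega\in\pi[H-h]}|x(\omega)|=\mathbb E\Big|\sigma\sum_t\langle v^t,\chi^t\rangle\Big|\le\sigma|v^1|\Big(\sum_{t\ge0}(1-\sigma)^{2t}\Big)^{1/2}\le\sqrt\sigma\,|v^1|.\tag{6}$$

The next $m$ steps contain exactly one hint. The variable $Z=\langle v^1,\chi^1\rangle$ has $\mathbb EZ^2=|v^1|^2$ and $\mathbb EZ^4\le3|v^1|^4$. Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Therefore
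$$\sum_{\omega\in\pi[m]}|x(\omega)|=\sigma\,\mathbb E|Z|\ge\sigma|v^1|/\sqrt3.$$
Comparing this with (6) proves the claim. ∎

By (6), the uniform distributions on two halves of $\{1,\dots,k\}$ have futures within total variation distance $\sqrt{\sigma/k}$, as stated in the introduction.

## B Proof of Proposition 1

In a POMDP, each $x\in X_h$ of mass zero is generated by a signed measure $\mu$ on states with total mass zero. Let $\mu'$ be its image under the first transition chosen by $\pi$. Stochastic maps do not increase $\ell_1$ norms, so
$$\sum_{\omega\in\pi[H-h]}|x(\omega)|\le\|\mu'\|_1\le\|\mu\|_1.$$
Observability says that $\sum_o|x(ao)|\ge\gamma\|\mu'\|_1$, which proves item 1. The hypothesis of item 2 says that $\sum_{\omega\in\pi[m]}|x(\omega)|\ge\gamma\|\mu\|_1$, which proves that item.

For item 3, let $|\omega|=m$. Then $P_{\tau\omega}$ equals $P(\tau\omega)$ times a belief that depends only on $h$ and $\omega$. By linearity, $\|x_\omega\|=|x(\omega)|$, and the claim follows.

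For item 4, well-conditioning states that under every policy, the $\ell_1$ norm of the future predicted from a vector of core-test values is at most $1/\gamma$ times the $\ell_1$ norm of that vector. Apply this to $(x(ao))_o$, where $a$ is the first action of $\pi$. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 2

If $w=0$, both sides of (b) vanish. Otherwise the minimum defining $\Phi$ is attained, by continuity and coercivity. Since $\Phi(u,tw)=\sqrt t\,\Phi(u,w)$ for $t>0$, we may assume that $w(\varnothing)=1$. We will use
$$\|z\|\le\big(\sqrt{z^+}+\sqrt{z^-}\big)^2\le2\|z\|.\tag{7}$$
Let $z=u-sw$ be the minimizer, and write $\Phi=\Phi(u,w)=\sqrt{z^+}+\sqrt{z^-}$. Put
$$x=u-u(\varnothing)w=z-z(\varnothing)w,$$
which has mass zero.

**(a)** The vector $x$ is a candidate in the minimum, so $\Phi^2\le2\|x\|$. By (1) and (7), $\|x\|\le2\|z\|\le2\Phi^2$. Finally, $\|x\|=2u(\varnothing)\,d(b,b')$.

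**(b)** All sums are over $\omega\in\pi[m]$. Let $M=\sum\|x_\omega\|$.

*Case 1: $M\le\Phi^2/4$.* Use $x_\omega$ as the candidate for $\Phi(u_\omega,w_\omega)$. By (7) and Cauchy–Schwarz,
$$\sum\Phi(u_\omega,w_\omega)\le\sum\sqrt{2w(\omega)\|x_\omega\|}\le\sqrt{2M}\le\Phi/\sqrt2.$$

*Case 2: $M>\Phi^2/4$.* Here $x\ne0$, so $\Phi>0$. Extend $\pi$ after each $\omega$ by a policy that attains $\|x_\omega\|$. Assumption 1, applied to the extended policy, gives
$$\sum|x(\omega)|\ge\gamma M\ge\gamma\Phi^2/4.$$

By (1), $\sum(z_\omega)^\pm\le z^\pm$. Hence $p^\pm(\omega)=(z_\omega)^\pm/z^\pm$ is a subprobability vector. If $z^\pm=0$, then every $(z_\omega)^\pm$ vanishes, and we take $p^\pm(\omega)=w(\omega)$. Let $\Delta_\pm=\sum|p^\pm(\omega)-w(\omega)|$. Since
$$x(\omega)=z^+\big(p^+(\omega)-w(\omega)\big)-z^-\big(p^-(\omega)-w(\omega)\big),$$
we obtain $z^+\Delta_++z^-\Delta_-\ge\gamma\Phi^2/4$. Put $E=\sqrt{z^+}\Delta_+^2+\sqrt{z^-}\Delta_-^2$. Cauchy–Schwarz gives
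$$\frac{\gamma^2\Phi^4}{16}\le\big((z^+)^{3/2}+(z^-)^{3/2}\big)E\le\Phi^3E,$$
so $E\ge\gamma^2\Phi/16$.

Another application of Cauchy–Schwarz gives $\Delta_\pm^2\le4\sum(\sqrt{p^\pm}-\sqrt w)^2$. It follows that
$$\sum\sqrt{w\,p^\pm}\le1-\tfrac12\sum\big(\sqrt{p^\pm}-\sqrt w\big)^2\le1-\Delta_\pm^2/8.$$
Using $z_\omega$ as the candidate for $\Phi(u_\omega,w_\omega)$, we conclude that
$$\sum\Phi(u_\omega,w_\omega)\le\sqrt{z^+}\sum\sqrt{w\,p^+}+\sqrt{z^-}\sum\sqrt{w\,p^-}\le\Phi-\frac E8\le\Big(1-\frac{\gamma^2}{128}\Big)\Phi.\qquad∎$$

### C.2 Proofs of Theorem 3 and Corollary 4

Suppose that $b(\omega)>0$. Since $d\le1$ and $b(\omega)\le\kappa b'(\omega)$, Lemma 2(a) gives
$$b(\omega)\,d(b|\omega,b'|\omega)\le\sqrt{\kappa\,b(\omega)\,b'(\omega)\,d(b|\omega,b'|\omega)}\le\sqrt\kappa\,\Phi(b_\omega,b'_\omega).$$
Sum over $\omega$, apply Lemma 2(b) $k$ times, and use $\Phi(b,b')\le2$. This proves the theorem.

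Together with (3) and the choice of $L$, the theorem shows that a reference $\nu$ for $\mathcal Z\subset X_h$, with $h+L\le H$, satisfies
$$\sum_{\omega\in\pi[L]}z(\omega)\,d(z|\omega,\nu|\omega)\le\delta\qquad\text{for all }z\in\mathcal Z\text{ and all }\pi.\tag{8}$$

For the corollary, if $h\le L$, let $\mathcal N_h$ contain every $b^\tau$ with $|\tau|=h$. Otherwise let $\nu$ be a reference for $\{b^\tau:|\tau|=h-L\}$, and take $\mathcal N_h=\{\nu|\omega:|\omega|=L,\ \nu(\omega)>0\}$. Condition on the first $h-L$ steps and apply (8). ∎

### C.3 Proof of Theorem 5

We claim that if $k$ blocks follow block $j$, then every $z\in\mathcal Z_j$ satisfies
$$V^\star(z)-kH\delta\le\hat V_j(z)\le V^{\hat\pi_z}(z)+kH\delta.$$
For $k=0$, all three quantities are equal. For $k>0$, we have
$$V^\star(z)=\max_\pi\sum_{\omega\in\pi[L]}z(\omega)\big[R(\omega)+V^\star(z|\omega)\big].$$
By (2) and (8), replacing $z|\omega$ with $\nu_j|\omega$ changes each sum by at most $H\delta$. Induction then gives the left inequality. The same replacement in
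$$V^{\hat\pi_z}(z)=\sum_{\omega\in\hat\pi_z[L]}z(\omega)\big[R(\omega)+V^{\hat\pi_{\nu_j|\omega}}(z|\omega)\big]$$
gives the right inequality. Taking $z=P$ proves both guarantees, because $kH\delta\le\epsilon/2$.

Each $\mathcal Z_j$ has at most $(AO)^L$ elements. Each maximization is a dynamic program on a tree with at most $(AO)^L$ leaves. Spanners are computed on coordinate vectors in $\mathbb R^r$. This gives the stated number of operations.

To control bit lengths, store $\nu_j$ as an unnormalized vector $u_j$, starting from $u_0=P$. If the next spanner consists of the beliefs $\nu_j|\omega_i$, set $u_{j+1}=\sum_i2^{k_i}(u_j)_{\omega_i}$. Here the integer $k_i$ puts the mass of its term in $[1,2)$, so the normalized weights are at least $1/(2r)$.

Since $k_i\ge-\log_2(2r)$, a common denominator gains only polynomially many bits per block. This also bounds $k_i$ from above by a polynomial, so the vectors have polynomial bit length. Finally, a common denominator for the values $\hat V_j$ gains polynomially many bits for each element of $\mathcal Z_j$, which stays within the stated time. ∎

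### C.4 Proof of Lemma 7

We first show that every $x\in X_h$ satisfies
$$\|x\|_m\le\|x\|\le\frac3\gamma\|x\|_m.\tag{9}$$
The left inequality follows from (1). The right one is immediate when $H-h\le m$. Otherwise, take any belief $b$ and put $x'=x-x(\varnothing)b$. Assumption 1 gives $\|x'\|\le\|x'\|_m/\gamma\le2\|x\|_m/\gamma$, and $\|x\|\le\|x'\|+|x(\varnothing)|$ completes the proof of (9).

In particular, $\phi$ is injective on $X_h$, so we may assume that $r\le D$. We also have $|\phi(x)|\le\sqrt D\|x\|$ and $\|\xi\|_m\le\sqrt D|\xi|$.

**Chains lie near the true subspaces.** Write $\Lambda_j=FF^\top$, where $F=[\eta\,\mathrm{Id},\hat U^1,\dots,\hat U^p]$ and $p\le IH$. Let $F^0=[0,U^1,\dots,U^p]$ contain the corresponding true matrices. Its columns lie in $\phi(X_j)$, and $\|F-F^0\|_{\mathrm{op}}\le\eta\sqrt{p+1}$.

For any $\xi$, the vector $c=F^\top\Lambda_j^{-1}\xi$ satisfies $Fc=\xi$ and $|c|=|C_j\xi|$. The optimal chain of a trusted $\tau$ has $|C_j\xi_j|\le\eta^{-1/2}$. Comparing $Fc$ with $F^0c$, we find $x_j\in X_j$ such that
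$$|\phi(x_j)-\xi_j|\le\beta\qquad(0\le j\le h).$$
This proves the first claim.

**Errors add.** Define
$$e_0=x_0-P,\qquad e_j=\frac{\hat P(\tau_j)}{\hat P(\tau_{j-1})}\,x_j-(x_{j-1})_{y_j}\in X_j.$$
The space $X_0$ is spanned by $P$, so $\|e_0\|=|x_0(\varnothing)-1|\le\beta$. For $j\ge1$, (4) gives $\|e_j\|_m\le2\sqrt D\beta$. By (9), every $e_j$ therefore has $\|e_j\|\le6\sqrt D\beta/\gamma$. Telescoping gives
$$\hat P(\tau)x_h-P_\tau=(e_0)_\tau+\sum_{j=1}^h\hat P(\tau_{j-1})\,(e_j)_{y_{j+1}\cdots y_h}.$$

Each $e_j$ depends on the whole of $\tau$, so we need a bound that is uniform over $X_j$. Take an Auerbach basis $(f_i)$ of $X_j$. This consists of unit vectors in which every $e\in X_j$ has coefficients of size at most $\|e\|$. Then
$$\|e_\omega\|\le\|e\|\,W_j(\omega),\qquad W_j(\omega)=\sum_i\|(f_i)_\omega\|.$$
By (1), $W_j$ sums to at most $r$ over the words of a given length that follow any one policy.

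Now sum the $j$th term over trusted $\tau\in\pi[h]$. The weights $\hat P(\tau_{j-1})$ sum to at most one, the letter $y_j$ has $O$ choices, and the suffix contributes at most $r$. Hence
$$\sum_{\text{trusted }\tau\in\pi[h]}\big|\hat P(\tau)\xi^\tau-\phi(P_\tau)\big|\le\beta+\frac{6HOrD}{\gamma}\,\beta\le K\beta.\tag{10}$$

**The simulator is accurate.** Fix a trusted $\tau$ and let $a=\pi(\tau)$. The vector with entries $\hat P(\tau)\max\{\xi^\tau(ao),\eta\}$ is within
$$t(\tau)=\sqrt O\,\big|\hat P(\tau)\xi^\tau-\phi(P_\tau)\big|+O\eta\,\hat P(\tau)$$
of $(P(\tau ao))_o$ in $\ell_1$. Its total is thus within $t(\tau)$ of $P(\tau)$. Rescaling it to have total $\hat P(\tau)$ produces $(\hat P(\tau ao))_o$. Therefore
$$\sum_o|\hat P(\tau ao)-P(\tau ao)|\le|\hat P(\tau)-P(\tau)|+2t(\tau).$$
Prefixes of trusted histories are trusted. Induction on $h$, using (10) and $\eta\le\beta$, now bounds the sum of $|\hat P(\tau)-P(\tau)|$ by $K\beta$. The remaining term is handled by (10) and
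$$\hat P(\tau)\,|\xi^\tau-\phi(b^\tau)|\le\big|\hat P(\tau)\xi^\tau-\phi(P_\tau)\big|+\sqrt D\,|\hat P(\tau)-P(\tau)|.\qquad∎$$

### C.5 Proof of Lemma 8

Each $\bar V_h$ is positively homogeneous, is $\lambda$-Lipschitz for $\|\cdot\|_m$, and takes values in $[0,\lambda]$ on beliefs. It can only decrease when an entry is added. Each $Q_h(\cdot,a)$ is $2\lambda\sqrt D$-Lipschitz for the Euclidean norm.

**The values are optimistic.** Call an entry $(\xi,v)$ in table $h$ *valid* if
$$V^\star(x)\le v+\lambda\|x-\xi\|_m\qquad\text{for all }x\in X_h.$$
By (2) and (9), $V^\star$ is $\lambda$-Lipschitz for $\|\cdot\|_m$ on $X_h$. In particular, $(0,0)$ is valid.

Suppose that all entries are valid. Homogeneity of $V^\star$ gives $V^\star\le\bar V_h$ on $X_h$. The Bellman identity
$$V^\star(x)=\max_a\sum_o\big[R_{h+1}(a,o)\,x(ao)+V^\star(x_{ao})\big]$$
holds for signed $x$ by (1), so $V^\star(x)\le\max_aQ_h(\phi(x),a)$.

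For a trusted $\tau$, Lemma 7 supplies $x'\in X_h$ with $|\phi(x')-\xi^\tau|\le\beta$. Every $x\in X_h$ then satisfies
$$V^\star(x)\le V^\star(x')+\lambda\|x-x'\|_m\le\max_aQ_h(\xi^\tau,a)+3\lambda\sqrt D\beta+\lambda\|x-\xi^\tau\|_m.$$
Thus the new entries are also valid.

**A poor policy lowers the tables.** Let $\Psi_t=\sum_{h<H}\sum_{z\in\mathcal N_h}\bar V_h(z)$ at the start of iteration $t$, with $\mathcal N_h$ from Corollary 4. This quantity is nonincreasing and lies in $[0,\lambda H(AO)^L]$.

Fix $t$, and let $z(\tau)$ be a point of $\mathcal N_h$ nearest to $b^\tau$. Define
$$G(\tau)=\bar V_h(b^\tau)-Q_h\big(\phi(b^\tau),\pi_t(\tau)\big)-4\lambda\,d\big(b^\tau,z(\tau)\big),$$
so that $|G|\le6\lambda$. By homogeneity, the $Q_h$ term is the true conditional expectation of the next reward plus $\bar V_{h+1}$ at the next belief. Telescoping, optimism and Corollary 4 give
$$\sum_{h<H}\ \sum_{\tau\in\pi_t[h]}P(\tau)\,G(\tau)\ge V^\star(P)-V^{\pi_t}(P)-4\lambda H\delta.\tag{11}$$

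Suppose that the simulation visits a trusted $\tau$. Since $Q_h(\phi(b^\tau),\cdot)\ge0$, the new entry makes the updated value at $b^\tau$ at most
$$Q_h\big(\phi(b^\tau),\pi_t(\tau)\big)+3\lambda\sqrt D\big(|\xi^\tau-\phi(b^\tau)|+\beta\big).$$
Both the old and the new value functions are $2\lambda$-Lipschitz for $d$. The value at $z(\tau)$ therefore drops by at least
$$G(\tau)-3\lambda\sqrt D\big(|\xi^\tau-\phi(b^\tau)|+\beta\big).$$

Take expectations under $\hat P$, and use Lemma 7 to replace $\hat P$ with $P$ on trusted histories. Writing $\mathbb E_t$ for expectation given everything before iteration $t$, we get
$$\mathbb E_t[\Psi_t-\Psi_{t+1}]\ge\sum_{h<H}\ \sum_{\text{trusted }\tau\in\pi_t[h]}P(\tau)\,G(\tau)-K\beta.$$

Define $q_t$ in the same way as $q$, but for $\pi_t$. By Lemma 7, the untrusted histories of each length have true probability at most $q_t+K\beta$. Combining this with (11) yields
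$$V^\star(P)-V^{\pi_t}(P)\le\mathbb E_t[\Psi_t-\Psi_{t+1}]+4\lambda H\delta+6\lambda Hq_t+K\beta.$$
Average over $t$, and take $Y=\frac1T\sum_t\mathbb E_t[\Psi_t-\Psi_{t+1}]$. This is nonnegative and has mean at most $\Psi_1/T$. ∎

### C.6 Proof of Lemma 9

A round that does not stop at least doubles $\prod_j\det\Lambda_j$, because
$$\det(\Lambda_j+\hat U\hat U^\top)\ge\big(1+\|C_j\hat U\|_F^2\big)\det\Lambda_j.$$
After $I$ rounds, every eigenvalue would lie in $[\eta^2,\eta^2+IHD^2]$. The definition of $I$ therefore rules out $I$ such rounds.

Now fix any $\tau$ of length $h<H$. The vectors $\xi_j^\star=\phi(P_{\tau_j})/\hat P(\tau_j)$ satisfy (4). The minimum-norm point of an affine space is orthogonal to the directions of that space. Hence $J(\tau)^2=\sum_j\langle C_j\xi_j,C_j\xi_j^\star\rangle$, which we rewrite as
$$J(\tau)=\sum_{j\le h}\frac{P(\tau_j)}{\hat P(\tau_j)}\,\big\langle g_j(\tau),\,C_j\phi(b^{\tau_j})\big\rangle.$$

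Take the expectation under $\bar\pi$ and $\hat P$. In the $j$th term, the ratio $P(\tau_j)/\hat P(\tau_j)$ turns the first $j$ simulated steps into real ones. This is exactly the distribution that defines $U_{jh}$, so
$$\mathbb E\,J(\tau)=\sum_{j\le h}\operatorname{tr}(C_jU_{jh}).$$

In the last round, $\|C_j\hat U_{jh}\|_F\le1$. Also $\|C_j\|_{\mathrm{op}}\le1/\eta$, so accuracy gives $\|C_jU_{jh}\|_F\le2$. Thus $\mathbb EJ(\tau)\le2H\sqrt D$. Markov's inequality and a union bound over $h$ give $q\le2H^2\sqrt{D\eta}$. ∎

### C.7 Proof of Theorem 6

Take $\delta=\epsilon/(16\lambda H)$. With $K$ as in Lemma 8, choose $\eta$ so that
$$K\beta\le\epsilon/4\qquad\text{and}\qquad12\lambda H^3\sqrt{D\eta}\le\epsilon/4.$$
Since $I$ is logarithmic in $1/\eta$, we can take $1/\eta$ polynomial in $D$, $H$, $1/\gamma$ and $1/\epsilon$. Set $T=\lceil80I\lambda H(AO)^{L(\delta)}/\epsilon\rceil$.

Each estimate has mean squared Frobenius error at most $\eta^2/(20IH^2)$. By Markov's inequality and a union bound, all estimates are accurate except with probability $1/20$. In a round whose predecessors are accurate, $Y>\epsilon/4$ has probability at most $1/(20I)$. So with probability at least $0.9$, Lemmas 8 and 9 bound the suboptimality of the output by four terms that are each at most $\epsilon/4$.

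The number of episodes is at most $IH^2\lceil20IH^2D^2/\eta^2\rceil$. Evaluating the filter requires at most $H$ least-squares problems of polynomial size. Evaluating $\bar V_h$ scans at most $T+1$ entries. For each entry, it minimizes a convex piecewise linear function of one variable with polynomially many pieces. The total work is $T^2$ times a polynomial in $D$, $H$, $1/\gamma$ and $1/\epsilon$, which is the stated bound. ∎

### C.8 Proof of Theorem 10

Take a 3-CNF formula with $N$ variables and $k\le8N^3$ clauses. Use the process of Appendix A with
$$\sigma=3\gamma^2,\qquad p=\big\lceil\gamma\sqrt{2N/m}\big\rceil,\qquad A=2^p,\qquad B=\lceil p/\gamma^2\rceil,\qquad H=mB.$$
By the claim there, it satisfies Assumption 1 with the given $m$ and $\gamma$.

The initial state is a uniformly random clause. Each of the first $H-1$ actions assigns the next $p$ variables and sends the clauses that it satisfies to state $0$. Every variable is assigned, because $(H-1)p\ge mp^2/(2\gamma^2)\ge N$. The only reward is paid at the last step and equals $\frac12(1-\frac1k\sum_i\chi_i)$.

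Run a policy against independent uniform hints. Just before the last hint, $v_i=(1-\sigma)^{B-1}/k$ if clause $i$ is unsatisfied, and $v_i=0$ otherwise. The mass $c$ has mean one. By (5) and pairwise independence,
$$V^\pi(P)=\tfrac12-\Gamma\cdot\mathbb E[\text{number of unsatisfied clauses}],\qquad\Gamma=\frac{\sigma(1-\sigma)^{B-1}}{2k^2}.$$

Set $\epsilon=\Gamma/3$. An estimate of $V^\star(P)$ within $\epsilon$ then decides satisfiability. If the formula is satisfiable, any $\epsilon$-optimal policy or mixture produces a satisfying assignment with probability at least $2/3$ when run against uniform hints. This also covers learners, since the reduction can simulate episodes.

It remains to compute the size of the instance. Since $\sigma\le1/3$,
$$(1-\sigma)^{B-1}\ge e^{-1.5\sigma(B-1)}\ge e^{-4.5p}\ge2^{-7p}.$$
For fixed $m$ and $\gamma$ and large $N$, it follows that $\log_2n\le8p+O(\log N)\le9p$. We also have $p^2\le3\gamma^2N/m$ for large $N$. The reduction takes time $2^{O(\sqrt N)}$, and
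$$n^{c\,m\log_2n/\gamma^2}\le2^{81c\,mp^2/\gamma^2}\le2^{243cN}.$$
With $c=c_0/250$, this contradicts ETH, or its randomized version in the case of policies and learners. ∎

### C.9 Proof of Proposition 11

Hide a uniformly random clause of a 3-CNF formula with $k$ clauses. Each step assigns one variable and shows a blank. A final observation reports whether the hidden clause was satisfied, and pays one if it was.

Add an action $a$ that displays the current state and moves to an absorbing state with no reward. If $x$ is generated by the signed measure $\mu$, then $\sum_o|x(ao)|=\|\mu\|_1\ge\|x\|$. The reverse inequality follows from (1). The new action never helps, so the optimal value is $1$ if the formula is satisfiable and at most $1-1/k$ otherwise. ∎
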